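# Limitations of Wasserstein and Stability Generalization Bounds for Every Learning Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds based on mutual information can fail to certify the minimax rate of a learning problem. Bounds based on the *Wasserstein distance* or on *uniform stability* succeed on the standard counterexamples from stochastic convex optimization. We ask whether they always succeed for a suitable algorithm and metric. They do not, and we determine the exponent that they lose.

- *Wasserstein bounds.* For every large sample size $n$, there is a finite problem that is learnable at rate $m^{-1/2}$ for all sample sizes $m\le n$, but on which the excess risk plus the Wasserstein bound of *every algorithm, under every admissible metric*, is $\Omega((n\log n)^{-1/3})$. On a problem of the same family, the bound is $\Omega(1)$ for every minimax-optimal algorithm. The same holds for the standard bounds based on stability, mutual information, and conditional mutual information.
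- *Uniform stability.* There is a single problem with Rademacher complexity $O(n^{-1/2})$ on which, for all $n$, the excess risk plus the uniform stability of every algorithm is $\Omega(n^{-1/3})$.

Subsampling always certifies $O(n^{-1/3})$, so the exponent is exact. More generally, a minimax rate $n^{-a}$ with $a\le 1/2$ degrades to $n^{-a/(1+a)}$. The lower bounds also hold for algorithms that return mixtures of hypotheses, and hence for linear losses on a convex domain.

**Keywords:** Generalization, Wasserstein Distance, Algorithmic Stability, Minimax Rates

## 1 Introduction

The usual way to prove that an algorithm learns has two steps. One shows that it nearly minimizes the empirical risk, and then applies a *generalization bound*. A basic test of a family of bounds is whether this argument recovers the best achievable rate, at least for one well-chosen algorithm.

### 1.1 Background

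Bounds based on the mutual information [28] and the conditional mutual information [25] do not pass this test. For convex, Lipschitz losses on a Euclidean ball, they are vacuous for gradient descent [13], and no other algorithm lets them certify the minimax rate [17, 3].

Rodríguez-Gálvez, Thobaben, and Skoglund [23] review these limitations in their monograph and develop an alternative that uses the geometry of the hypothesis space. If every $\ell(\cdot,z)$ is $L$-Lipschitz for a metric $\rho$, then

$$
\mathbb E[\mathrm{gen}(W,S)]\le \frac Ln\sum_{i=1}^n\mathbb E\big[\mathbb W_\rho(\mathbb P_W^{Z_i},\mathbb P_W)\big], \tag{1}
$$

where $\mathbb W_\rho$ is the Wasserstein distance of order one and $\mathbb P_W^{Z_i}$ is the law of the output given the $i$-th instance [22], [23, Section 4.4]. This bound does certify the minimax rate in the Euclidean examples, because the output of gradient descent moves little when one instance is replaced [4].

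There are further reasons to hope that (1), or uniform stability [5], is always enough. Shalev-Shwartz, Shamir, Srebro, and Sridharan [24] proved that every learnable problem has a stable learner, although their conversion loses a polynomial factor in the rate. Dagan and Feldman [9] showed that for VC classes the loss is at most logarithmic. This leads to our question:

*Does every learning problem admit an algorithm whose Wasserstein bound, or whose stability, certifies the minimax rate?*

### 1.2 Overview of the Paper

In Section 2, we identify a quantity that lies below all Wasserstein bounds on the hypothesis space, and below most other classical bounds. We also recall what subsampling certifies.

In Section 3, we prove that, in the worst case, none of these bounds improves on subsampling by more than a logarithmic factor. The construction uses a pseudomanifold without short induced cycles.

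In Section 4, we prove that uniform stability suffers the same loss even when uniform convergence holds at the minimax rate. Section 5 discusses related work and the origin of our tools, and Section 6 describes what remains open.

## 2 Preliminaries

### 2.1 A Formal Model of Learning

A *problem* consists of a countable hypothesis space $\mathcal W$, a countable instance space $\mathcal Z$, and a loss $\ell:\mathcal W\times\mathcal Z\to[0,1]$. A possibly randomized algorithm $\mathbb A$ receives $S=(Z_1,\dots,Z_n)\sim P^{\otimes n}$ and returns $W$. We write $\mathscr R(w)=\mathbb E[\ell(w,Z)]$ for the population risk, $\widehat{\mathscr R}(w,S)$ for the empirical risk, and $\mathrm{gen}=\mathscr R-\widehat{\mathscr R}$. The worst-case excess risk is

$$
\mathrm{exc}(\mathbb A)=\sup_P\Big\{\mathbb E[\mathscr R(W)]-\inf_w\mathscr R(w)\Big\}.
$$

The *uniform stability* $\gamma(\mathbb A)$ is the supremum of $|\mathbb E[\ell(\mathbb A(s),z)]-\mathbb E[\ell(\mathbb A(s'),z)]|$ over all $z$ and all training sets $s,s'$ that differ in one position. With independent uniform signs $R_i$, the worst-case *Rademacher complexity* is

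$$
\mathrm{Rad}_n=\sup_{z_1,\dots,z_n}\mathbb E\Big[\sup_w\frac1n\sum_{i=1}^nR_i\,\ell(w,z_i)\Big].
$$

**Remark 1 (Mixtures).** An algorithm may also return a distribution $\mu$ on $\mathcal W$, with loss $\ell(\mu,z)=\mathbb E_{w\sim\mu}[\ell(w,z)]$. This loss is linear in $\mu$ and 1-Lipschitz for the pseudometric $\sup_z|\ell(\mu,z)-\ell(\nu,z)|$, under which the domain has diameter at most one. Every problem thus becomes convex, Lipschitz, and bounded. Our lower bounds involve only expected losses, which do not change if $\mu$ is replaced by a draw from $\mu$. They therefore cover such algorithms too.

### 2.2 Invariant Bounds

The bound (1) uses the loss only through its Lipschitz constant, so it is also valid for many other losses.

**Definition 1.** A *relabeling* of $\ell$ is a loss $\ell'$ such that, for each $z$, the function $\ell'(\cdot,z)$ equals $\ell(\cdot,x)$ or $1-\ell(\cdot,x)$ for some $x=x(z)\in\mathcal Z$. A number $B(\mathbb A,P)$ is an *invariant bound* if it bounds from above the expected generalization error of $\mathbb A$ under $P$ for every relabeling of $\ell$.

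A relabeling takes values in $[0,1]$ and does not increase a Lipschitz constant, the uniform stability, or $\mathrm{Rad}_n$. Hence the following bounds are invariant:

- The bound (1) and its full-sample, random-subset, and randomized-subsample versions [23, Section 4.4]. This holds for every *admissible* metric, meaning one for which all $\ell(\cdot,z)$ are $L$-Lipschitz, even if it is chosen knowing $P$.
- The bounds $\sqrt{\mathrm I(W;S)/(2n)}$ and $\sqrt{2\,\mathrm I(W;U\mid\tilde S)/n}$ of [28, 25], and their single-letter and random-subset versions.
- The bounds $\gamma(\mathbb A)$ and $2\,\mathrm{Rad}_n$.
- Bounds that multiply a stability parameter by an information measure, as in [27], provided that the parameter is a supremum over test instances and the information measure does not involve the loss.

To handle all of them at once, define the *influence* of an instance $z$ on a test instance $x$, and its average size, by

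$$
h_z(x)=\frac1n\sum_{i=1}^n\Big(\mathbb E[\ell(W,x)\mid Z_i=z]-\mathbb E[\ell(W,x)]\Big),\qquad
\Delta(\mathbb A,P)=\sum_zP(z)\,\|h_z\|_\infty .
$$

Here, conditioning on $Z_i=z$ means fixing the $i$-th input.

**Lemma 1.** *Every invariant bound satisfies $B(\mathbb A,P)\ge\Delta(\mathbb A,P)$.*

*Proof.* The expected generalization error for a relabeling is $\sum_zP(z)\,(\mp h_z(x(z)))$, with the minus sign when $\ell'(\cdot,z)=\ell(\cdot,x(z))$. The sign and $x(z)$ can be chosen separately for each $z$, and the supremum over these choices is $\Delta(\mathbb A,P)$. ∎

### 2.3 Warm-Up: The Rate Certified by Subsampling

The next construction is that of [24], with the size of the subsample left free.

**Proposition 1.** *Consider a problem with an algorithm that has excess risk at most $\varepsilon$ from $m$ instances. Then, for every $n\ge m$, there is an algorithm using $n$ instances whose expected empirical risk is within $\varepsilon$ of the minimum. Its uniform stability and its bound (1) for the discrete metric are both at most $m/n$.*

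*Proof.* Run the given algorithm on $m$ independent draws from the empirical distribution of $S$. The first claim is its guarantee for that distribution. Each position of $S$ is read with probability at most $m/n$, so changing it moves the law of the output by at most $m/n$ in total variation. ∎

If the problem is learnable at rate $m^{-a}$, the choice $m=\lceil n^{1/(1+a)}\rceil$ certifies an excess risk of $O(n^{-a/(1+a)})$. This algorithm discards almost all of its data. We now show that its certified rate is nevertheless essentially optimal in the worst case.

## 3 Limitations of the Bounds Using the Wasserstein Distance

**Theorem 1.** *Consider $a\in(0,1/2]$ and an integer $D\ge2$, and let $\alpha=D^{-a}$. Then, there is a finite problem with the following properties.*

1. *For every $m$ with $\log(2m)\le1/\alpha$, some algorithm using $m$ instances has excess risk and expected generalization error at most $12\,m^{-a}$ under every distribution.*
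2. *For every $n\ge D$ and every algorithm using $n$ instances with $\mathrm{exc}(\mathbb A)\le\alpha/16$, there is a distribution $P$ such that*
$$
\Delta(\mathbb A,P)\ge\frac{D}{16\,n\log(4n/D)} .
$$

Two choices of $D$ give the results announced in the abstract.

**Corollary 1.** *Fix $a\in(0,1/2]$ and $K\ge12$, let $n$ be large enough, and let $B$ denote any invariant bound.*

1. *There is a problem, learnable with excess risk $12\,m^{-a}$ for all $m\le n$, on which every algorithm using $n$ instances satisfies*
$$
\mathrm{exc}(\mathbb A)+\sup_PB(\mathbb A,P)\ge\tfrac1{32}(n\log n)^{-a/(1+a)} .
$$
2. *There is a problem, learnable with excess risk $12/\sqrt m$ for all $m\le n$, on which every algorithm using $n$ instances with $\mathrm{exc}(\mathbb A)\le K/\sqrt n$ has $\sup_PB(\mathbb A,P)\ge c/(K^2\log K)$. Here $c>0$ is a universal constant.*

*Proof.* Apply Lemma 1 and Theorem 1 with $D=\lceil(n\log n)^{1/(1+a)}\rceil$ for the first claim, and with $a=1/2$ and $D=\lfloor n/(256K^2)\rfloor$ for the second. In both cases, $4\le D\le n$ and $\log(2n)\le D^a$ when $n$ is large. ∎

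The first claim matches Proposition 1 up to a logarithmic factor. The second says that the bounds do not vanish for any minimax-optimal algorithm. The failure lies in the bounds, since Theorem 1 provides an accurate algorithm whose true generalization error is small. The corollary also answers the question in [23, Section 4.7] on bounds that combine stability and information, for the invariant bounds of that type.

The idea of the proof is as follows. A hypothesis is a clique of size $D$, and the data reveal its vertices one at a time. Missing a vertex costs only $\alpha$, which keeps this part of the problem easy. Additional instances, called *probes*, detect at unit scale whether the algorithm has seen a given vertex. The difficulty is to add the probes without making the problem hard to learn.

### 3.1 A Learning Problem on a Pseudomanifold

We use the following result of Januszkiewicz and Świątkowski. They construct compact $k$-large pseudomanifolds in every dimension and for every $k\ge6$. We state the result in terms of the 1-skeleton.

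**Lemma 2** ([15, Corollary 19.2])**.** *For all integers $D\ge2$ and $k\ge5$, there is a finite graph $G$ such that:*

- **(G1)** *every clique is contained in a clique of size exactly $D$;*
- **(G2)** *every clique of size $D-1$ is contained in exactly two cliques of size $D$;*
- **(G3)** *there is no induced cycle whose length lies in $\{4,\dots,k\}$.*

Let $M=\lceil e^{1/\alpha}\rceil$ and fix such a graph with $k=2^M+1$. We call its cliques of size $D$ *facets*, and write $N(p)$ for the set of neighbors of a vertex $p$.

A *probe* is a pair $e=(\theta_e,y_e)$, where $\theta_e$ is a facet and $y_e\in\theta_e$. Let $\sigma_e=\theta_e\setminus\{y_e\}$. By (G2), exactly one other probe $\bar e$ has $\sigma_{\bar e}=\sigma_e$.

For a set of vertices $U$, let $d_e(U)$ be the distance from $U\setminus\sigma_e$ to $y_e$ in the graph $G-\sigma_e$, with $d_e(U)=\infty$ if there is no such path. Define

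$$
\psi(d)=\min\Big\{1,\frac{\log_2(1+d)}M\Big\}.
$$

The hypotheses are the facets and a default hypothesis $\circ$, which contains no vertex. The instances are the vertices, the probes, and a null instance $\bot$. The loss is given by the following table.

| | vertex $y$ | probe $e$ | $\bot$ |
|---|---|---|---|
| facet $v$ | $\alpha\,\mathbb I\{y\notin v\}$ | $\psi(d_e(v))$ | $0$ |
| $\circ$ | $\alpha$ | $0$ | $0$ |

The next lemma shows that probes detect vertices.

**Lemma 3.** *Consider a probe $e$ and a facet $v$ containing $y_e$. Then, $\ell(v,e)=0$ and $\ell(v,\bar e)=1$.*

*Proof.* The first claim holds because $d_e(v)=0$. For the second, let $p_0,\dots,p_r$ be a shortest path from $y_e$ to $y_{\bar e}$ in $G-\sigma_e$, and suppose that $r\le k-2$.

Every $s\in\sigma_e$ is adjacent to $p_0$ and $p_r$. Let $i\ge1$ be the first index for which $p_i$ is adjacent to $s$. If $i\ge2$, then $s,p_0,\dots,p_i$ is an induced cycle of length between $4$ and $k$, contrary to (G3). Hence $p_1$ is adjacent to all of $\sigma_e$. Then $\sigma_e\cup\{p_0,p_1\}$ is a clique of size $D+1$, contrary to (G1).

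The distance from $y_e$ to $y_{\bar e}$ in $G-\sigma_e$ is therefore at least $k-1$. Since $v$ is a clique containing $y_e$, we get $1+d_{\bar e}(v)\ge k-1=2^M$. ∎

### 3.2 Learnability of the Problem

We now prove the first claim of Theorem 1. The algorithm does not compress its output. It compresses an upper bound on the loss of its output on the probes.

Given a training set, we call the following cliques *candidates*:

- the empty set;
- $\theta_f$, for a sampled probe $f$;
- $\{p\}\cup(N(p)\cap\sigma_f)$, for a sampled probe $f$ and a sampled vertex $p\notin\sigma_f$.

Each candidate is determined by at most two instances.

**Lemma 4.** *Consider a training set and a facet $v$, and let $A$ be the set of sampled vertices that belong to $v$. Then, there are a candidate $U$ and a facet $v'\supseteq U\cup A$ such that*
$$
1+d_e(U)\le2\,(1+d_e(v))\quad\text{for every sampled probe }e. \tag{2}
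$$

*Proof.* If no probe is sampled, take $U=\varnothing$ and $v'=v$. Otherwise, we use the following observation.

$(*)$ If $U$ contains a vertex of $v\setminus\sigma_e$, then $d_e(U)\le d_e(v)+1$ because $v$ is a clique, and so (2) holds for $e$.

*Case 1: no sampled probe has $A\subseteq\sigma_e$.* Choose a sampled probe $f$ that maximizes $|A\cap\sigma_f|$.

The sets $N(p)\cap\sigma_f$, for $p\in A\setminus\sigma_f$, are nested. Otherwise, there would be $p,p'\in A\setminus\sigma_f$ and $q,q'\in\sigma_f$ with $q\in N(p)\setminus N(p')$ and $q'\in N(p')\setminus N(p)$. Then $p,q,q',p'$ would be an induced cycle of length four.

Choose the $p\in A\setminus\sigma_f$ whose set is smallest, and let $U=\{p\}\cup(N(p)\cap\sigma_f)$. By this choice, $U\cup A$ is a clique, so (G1) provides $v'$. Moreover, $U\cap A$ contains $(A\cap\sigma_f)\cup\{p\}$. By the choice of $f$, this set is contained in no sampled $\sigma_e$. Thus $(*)$ applies to every sampled probe.

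*Case 2: some sampled probe has $A\subseteq\sigma_e$.* Starting from $\tau_0=A$, define

$$
E_t=\{\text{sampled probes }e:\tau_t\subseteq\sigma_e\},\qquad Y_t=\bigcup_{e\in E_t}\theta_e\setminus\tau_t .
$$

While $E_t\neq\varnothing$, choose $q_t\in Y_t$ at minimal distance from $v\setminus\tau_t$ in $G-\tau_t$, where the distance may be infinite. Then set $\tau_{t+1}=\tau_t\cup\{q_t\}$.

Each $\tau_{t+1}$ is contained in $\theta_f$ for some $f\in E_t$, and the process stops after at most $D$ steps. Let $U=v'=\theta_f$ for the probe $f$ of the last step. This facet contains $A$ and every $q_t$.

Consider a sampled probe $e$. If $e\notin E_0$, then $A\setminus\sigma_e$ is nonempty and $(*)$ applies. Otherwise, let $t$ be the last step with $e\in E_t$, so that $q_t\notin\sigma_e$. We may assume that $d=d_e(v)$ is finite.

Since $y_e\in Y_t$ and $\tau_t\subseteq\sigma_e$, a shortest path from $v\setminus\tau_t$ to $q_t$ in $G-\tau_t$ has length at most $d$. By the choice of $q_t$, its other vertices lie outside $Y_t\cup\tau_t$, which contains $\sigma_e$. The whole path therefore avoids $\sigma_e$. Follow it backwards from $q_t$, take at most one edge inside $v\setminus\sigma_e$, and then follow a path of length $d$ to $y_e$. This gives $d_e(U)\le2d+1$, which is (2). ∎

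**The algorithm.** Let $u_w(z)$ equal $\ell(w,z)$ if $z$ is a vertex, and $0$ otherwise. For a clique $U$, let $g_U(z)$ equal $\psi(d_z(U))$ if $z$ is a probe, and $0$ otherwise.

The *allowed pairs* are $(\circ,0)$ and all $(w,g_U)$ in which $U$ is a candidate and $w\supseteq U$ is a facet. Enlarging a set cannot increase $d_e$, so every allowed pair $(w,g)$ satisfies $\ell(w,\cdot)\le u_w+g$ on all of $\mathcal Z$.

Write $Pf$ and $\hat Pf$ for the population and empirical means of a function $f$. The algorithm selects an allowed pair $(\hat w,\hat g)$ that minimizes $\hat P(u_w+g)$, and returns $\hat w$.

Inequality (2) gives $\psi(d_e(U))\le\psi(d_e(v))+1/M$ on the sampled probes, and $v'\supseteq A$ gives $u_{v'}\le u_v$ on the training set. Since $(\circ,0)$ is also allowed, we obtain

$$
\hat P(u_{\hat w}+\hat g)\le\min_w\widehat{\mathscr R}(w,S)+\frac1M
\qquad\text{and}\qquad \hat P\hat g\le\alpha. \tag{3}
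$$

**The vertex term.** We have $u_w(z)=\alpha\,\mathbb I\{z\text{ is a vertex}\}-\alpha\,\mathbb I\{z\in w\}$, and the first term does not depend on $w$. Since $|w|\le D$ and $\mathbb E\|\hat P-P\|_2\le m^{-1/2}$, the Cauchy–Schwarz inequality gives

$$
\mathbb E[(P-\hat P)u_{\hat w}]\le\alpha\min\{1,\sqrt{D/m}\}\le\alpha(D/m)^a=m^{-a}. \tag{4}
$$

**The probe term.** We may assume that $m\ge2$. Index the possible functions $g$ by the positions of the instances that determine them, setting $g=0$ when those instances define no candidate. There are at most $4m^2$ indices, and each indexed function is independent of at least $m-2$ instances.

For $X\in[0,1]$ and $\lambda\in(0,1]$, we have $\mathbb E[e^{-\lambda X}]\le\exp(-\lambda(1-\lambda/2)\mathbb E[X])$. Since $g\ge0$, each indexed function satisfies

$$
\mathbb E\Big[\exp\big((m-2)\lambda(1-\lambda/2)Pg-\lambda m\hat Pg\big)\Big]\le1 .
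$$

Summing over the indices and applying Jensen's inequality yields

$$
\Big(1-\frac\lambda2\Big)\mathbb E[P\hat g]\le\mathbb E[\hat P\hat g]+\frac{2\log(2m)}{\lambda m}+\frac2m .
$$

Now use $(1-\lambda/2)^{-1}\le1+\lambda\le2$ and $\hat P\hat g\le\alpha$, and choose $\lambda=\min\{1,1/(\alpha\sqrt m)\}$. Since $\alpha\log(2m)\le1$ and $\log(2m)\le\frac54\sqrt m$,

$$
\mathbb E[(P-\hat P)\hat g]\le\lambda\alpha+\frac{4\log(2m)}{\lambda m}+\frac4m\le\frac{10}{\sqrt m}. \tag{5}
$$

Finally, $\mathscr R(\hat w)\le P(u_{\hat w}+\hat g)$ and $M\ge m$. Combining (3), (4), and (5) gives

$$
\mathbb E[\mathscr R(\hat w)]\le\mathbb E\Big[\min_w\widehat{\mathscr R}(w,S)\Big]+12\,m^{-a}.
$$

This bounds both the excess risk and the expected generalization error, which proves the first claim of Theorem 1. ∎

### 3.3 Failure of the Invariant Bounds

To prove the second claim, we average over a family of distributions. Let $t_{\min}=1/(8n)$ and $t_{\max}=1/(2D)$.

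Draw a uniform facet $\Theta$ and independent masses $(t_y)_{y\in\Theta}$. Each mass equals $t_{\max}$ with probability $1/2$. Otherwise, it has density $1/(t\log(4n/D))$ on $[t_{\min},t_{\max}]$. The data distribution is

$$
P=\sum_{y\in\Theta}t_y\delta_y+\Big(1-\sum_{y\in\Theta}t_y\Big)\delta_\bot .
$$

For a probe $e$, let $J_e(w)=\ell(w,\bar e)-\ell(w,e)\in[-1,1]$. Let $Y$ be a uniform vertex of $\Theta$. Define $q(t)=\mathbb E[J_{(\Theta,Y)}(W)]$, where $t_Y$ is set to $t\in[0,t_{\max}]$ and everything else is drawn as above. We show that $q$ must increase by a constant, and that this requires influence.

**A vertex of zero mass cannot be guessed.** The probe $e=(\Theta,Y)$ is uniform. When $t_Y=0$, the law of the data depends on $e$ only through $\sigma_e$. The involution $e\mapsto\bar e$ preserves $\sigma_e$, and $J_{\bar e}=-J_e$. Therefore $q(0)=0$.

**A heavy vertex must be included.** The facet $\Theta$ has zero risk, so the excess risk under $P$ is $\alpha\sum_yt_y\,\mathbb P[y\notin W]$. Averaging over the family gives

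$$
\frac\alpha{16}\ge\alpha\cdot D\cdot\frac{t_{\max}}2\cdot\mathbb P[Y\notin W\mid t_Y=t_{\max}].
$$

The last probability is thus at most $1/4$. By Lemma 3, $J_{(\Theta,Y)}(W)=1$ whenever $Y\in W$. Hence $q(t_{\max})\ge1/2$.

**The derivative is an influence.** For a fixed facet and fixed masses, differentiating the product measure gives

$$
\frac{\partial}{\partial t_y}\mathbb E[J_e(W)]=\sum_{i=1}^n\Big(\mathbb E[J_e(W)\mid Z_i=y]-\mathbb E[J_e(W)\mid Z_i=\bot]\Big). \tag{6}
$$

The right-hand side is at most $2n$ in absolute value, so $q(t_{\min})\le1/4$.

Since $J_e$ is a difference of two losses, the right-hand side of (6) is also at most $2n(\|h_y\|_\infty+\|h_\bot\|_\infty)$ in absolute value. As $P(\bot)\ge1/2\ge\sum_yt_y$, it follows that

$$
\Delta(\mathbb A,P)\ge\sum_{y\in\Theta}t_y\big(\|h_y\|_\infty+\|h_\bot\|_\infty\big)\ge\frac1{2n}\sum_{y\in\Theta}t_y\,\frac{\partial}{\partial t_y}\mathbb E[J_{(\Theta,y)}(W)]\;\mathbb I\{t_y<t_{\max}\}.
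$$

When we average over the family, the factor $t_y$ cancels the factor $1/t$ in the density. We obtain

$$
\mathbb E[\Delta(\mathbb A,P)]\ge\frac D{2n}\cdot\frac1{2\log(4n/D)}\int_{t_{\min}}^{t_{\max}}q'(t)\,\mathrm dt\ge\frac D{16\,n\log(4n/D)} .
$$

Some distribution in the family attains at least this average, which completes the proof of Theorem 1. ∎

**Remark 2.** These distributions put no mass on the probes. However, $\mathcal Z$ is finite and $\Delta(\mathbb A,P)$ is continuous in $P$, so we may give $P$ full support at an arbitrarily small cost. Requiring the Lipschitz condition only on the support of $P$ therefore does not avoid the lower bound.

## 4 Limitations of Uniform Stability Under Uniform Convergence

Since $2\,\mathrm{Rad}_n$ is an invariant bound, the problem of Theorem 1 has a large Rademacher complexity. One may still hope that uniform convergence at some rate implies uniform stability at the same rate, as it does for VC classes up to logarithms [9]. The next theorem rules this out with a single problem for all sample sizes.

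**Theorem 2.** *Consider $a\in(0,1/2]$. Then, there is a problem with $\mathrm{Rad}_m\le C\,m^{-a}$ for all $m$, where $C$ is a universal constant, on which the following holds. For all integers $n,D\ge1$ and every algorithm using $n$ instances,*
$$
\mathrm{exc}(\mathbb A)\le 2^{-18}D^{-a}\quad\Longrightarrow\quad\gamma(\mathbb A)\ge\frac D{6n}.
$$
*In particular, $\mathrm{exc}(\mathbb A)+\gamma(\mathbb A)\ge2^{-19}\,n^{-a/(1+a)}$.*

On this problem, every empirical risk minimizer has excess risk $O(n^{-a})$. The lower bound matches Proposition 1 up to a constant.

The proof cannot go through $\Delta$, which is at most $2\,\mathrm{Rad}_n$ for every algorithm. Instead, we make the algorithm locate a vertex in a finite graph that locally looks like a tree. A counting argument then produces one edge across which its output changes substantially.

### 4.1 A Learning Problem on Graphs With a Large Girth

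Let $\kappa=2^{-15}$.

**Lemma 5.** *For every $D\ge1$, there is a finite 3-regular graph $X_D$ of girth at least $10D$, with labels $(v_1,\dots,v_D)$ on each vertex $v$, such that:*

1. *adjacent vertices differ in exactly one label;*
2. *vertices that differ in at most $\kappa D$ labels are at distance at most $D-1$.*

*Proof.* Erdős and Sachs [11] showed that for every $g\ge3$ there is a 3-regular graph of girth at least $g$ with at most $2^{g+1}$ vertices. Let $H$ be such a graph with $g=10D$. It has at most $3\cdot2^{11D}\le2^{13D}$ paths with $D$ edges.

Color the edges of $H$ independently and uniformly with $D$ colors. By a union bound over paths and sets of colors, the probability that some such path uses at most $\kappa D$ colors is at most $2^{13D}\,2^D\kappa^D<1$. Fix a coloring for which no such path does.

Fix a vertex $b_0$ of $H$. The vertices of $X_D$ are the pairs $(b,F)$, where $b$ is a vertex of $H$ and $F$ is a set of edges whose odd-degree vertices form the set $\{b_0\}\triangle\{b\}$. For each edge $bb'$ of $H$, join $(b,F)$ to $(b',F\triangle\{bb'\})$. This graph covers $H$, so it is 3-regular and has girth at least $10D$.

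The $j$-th label of $(b,F)$ is the set of edges of $F$ with color $j$. The first property is immediate.

For the second, suppose that $(b,F)$ and $(b',F')$ differ in at most $\kappa D$ labels. Then $F\triangle F'$ uses at most $\kappa D$ colors. It thus contains no path with $D$ edges, and hence no cycle. A forest whose odd-degree vertices form $\{b\}\triangle\{b'\}$ is a single path from $b$ to $b'$, possibly empty. This path has at most $D-1$ edges and lifts to a path from $(b,F)$ to $(b',F')$. ∎

The hypothesis space is the disjoint union of the vertex sets of all the graphs $X_D$. Write $d$ for the graph distance, which is infinite between different graphs. For each $D$, there are two kinds of instances:

- *Labels* $(D,j,y)$, where $y$ is a possible $j$-th label in $X_D$. The loss is $0$ if $w\in X_D$ and $w_j=y$, and $D^{-a}$ otherwise.
- *Directed edges* $\theta\to\theta'$ of $X_D$. The loss is
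$$
\ell(w,\theta\to\theta')=\mathbb I\{d(\theta',w)<d(\theta,w)\le D\}.
$$

In words, an edge has loss one when it is near $w$ and points towards $w$.

### 4.2 The Rademacher Complexity of the Problem

We first show that the edge losses on $X_D$ have VC dimension at most $8$.

Suppose that nine directed edges are shattered, and let $w_0$ give all of them loss one. Their endpoints lie within distance $D$ of $w_0$. Every hypothesis that gives loss one to at least one of them lies within distance $2D$ of $w_0$. Since the girth exceeds $8D$, this ball induces a tree with the same distances as $X_D$.

On this tree, the loss is the product of two indicators:

- The first records whether $w$ lies on the head side of the edge. It has at most $10$ patterns, because removing nine edges leaves at most ten components.
- The second records whether the tail lies in the ball of radius $D$ around $w$.

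Balls in a tree cannot shatter three points. Indeed, let $c$ be the median of $p_1,p_2,p_3$, with $p_1$ the nearest to $c$. The path from any center to one of $p_2,p_3$ passes through $c$, so a ball that contains both also contains $p_1$. By the Sauer–Shelah lemma, the second indicator has at most $1+9+36=46$ patterns. There are thus at most $1+10\cdot46<2^9$ loss patterns, a contradiction.

Now fix $m$ instances, of which $m_D$ are associated with $X_D$. Subtract the constant $D^{-a}$ from the loss on each label instance. This does not change the Rademacher complexity, and the loss of $w\in X_D$ then vanishes on the instances of all other graphs.

Let $T_D$ and $T_D'$ be the suprema over $w\in X_D$ of the absolute Rademacher sums over the label and edge instances, respectively. The chaining bound for VC classes [26, Theorems 2.6.7 and 2.14.1] gives $\mathbb E[T_D'^2]\le C'm_D$ for a universal constant $C'$.

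A hypothesis matches only $D$ distinct label instances, so the Cauchy–Schwarz inequality gives $\mathbb E[T_D^2]\le D^{1-2a}m_D$. Also $T_D\le D^{-a}m_D$. Together, these give

$$
\mathbb E[T_D^2]\le D^{-2a}m_D\min\{D,m_D\}\le m_D^{2-2a}.
$$

Bounding each maximum over $D$ by a Euclidean norm, we conclude that

$$
m\,\mathrm{Rad}_m\le\sup_{\sum_D m_D=m}\bigg\{\Big(\sum_Dm_D^{2-2a}\Big)^{1/2}+\Big(C'\sum_Dm_D\Big)^{1/2}\bigg\}\le(1+\sqrt{C'})\,m^{1-a}.
$$

### 4.3 Failure of Uniform Stability

For $\theta\in X_D$, let $P_\theta$ be uniform on the $D$ instances $(D,j,\theta_j)$. Write $\mathbb P_\theta$ and $\mathbb E_\theta$ for probability and expectation when the data come from $P_\theta$.

The hypothesis $\theta$ has zero risk. By Lemma 5, every $w$ with $d(\theta,w)\ge D$ has risk at least $\kappa D^{-a}$. Therefore, the assumption $\mathrm{exc}(\mathbb A)\le2^{-18}D^{-a}$ implies that

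$$
\mathbb P_\theta[d(\theta,W)\le D-1]\ge 7/8\ge5/6\qquad\text{for all }\theta\in X_D .
$$

The large girth has two consequences:

- For every $w$, at most one of the three edges leaving $\theta$ has loss one.
- If $d(\theta,w)\le D-1$, then exactly one of $\theta\to\theta'$ and $\theta'\to\theta$ has loss one, for each neighbor $\theta'$ of $\theta$.

Let $\operatorname{avg}$ denote the average over all ordered pairs $(\theta,\theta')$ of adjacent vertices. The two consequences give

$$
\operatorname{avg}\mathbb E_\theta[\ell(W,\theta\to\theta')]\le\frac13,\qquad
\operatorname{avg}\mathbb E_\theta[\ell(W,\theta'\to\theta)]\ge\frac56-\frac13=\frac12 .
$$

Exchanging $\theta$ and $\theta'$ in the second average shows that some adjacent pair satisfies

$$
\mathbb E_{\theta'}[\ell(W,\theta\to\theta')]-\mathbb E_\theta[\ell(W,\theta\to\theta')]\ge\frac16 .
$$

Since $\theta$ and $\theta'$ differ in one label, training sets from $P_\theta$ and $P_{\theta'}$ can be coupled to differ in $n/D$ positions on average. The left-hand side is thus at most $\gamma(\mathbb A)\,n/D$, which proves the implication in Theorem 2. The choice $D=\lceil n^{1/(1+a)}\rceil$ gives its last claim. ∎

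## 5 Bibliographic Remarks

**Limitations of generalization bounds.** The results closest to Theorem 1 are those of Livni [17] and Attias et al. [3]. They hold for every accurate algorithm, but concern the mutual information and the conditional mutual information. Yueksel [29] proves a related trade-off for the loss-difference conditional mutual information. Wang and Mao [27] and Peng et al. [21] propose bounds designed to avoid the Euclidean counterexamples.

**Stability and accuracy.** Trade-offs between these two quantities are known for binary classification [10, 9] and for particular estimation problems [8]. We are not aware of an earlier proof that the polynomial loss in the equivalence of learnability and stability [24] is necessary, or of an earlier minimax limitation for Wasserstein bounds.

**Tools.** Lemma 1 adapts Alabdulmohsin's characterization of generalization for all bounded losses through total variation [1]. Brukhim et al. [6] brought an earlier construction of Januszkiewicz and Świątkowski [14] into learning theory, to separate the Natarajan dimension from multiclass learnability. Their work suggested the use of Lemma 2. Inequality (5) is a sample compression argument in the sense of Littlestone and Warmuth [16]. Integrating an influence against a prior, as in Section 3.3, follows the fingerprinting method [7].

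The graph in Lemma 5 is the $\mathbb Z_2$-homology cover used by Arzhantseva, Guentner, and Špakula [2] and by Ostrovskii [19] in metric embedding theory. We group its coordinates into $D$ labels to keep the Rademacher complexity small. The count in Section 4.3 is related to orientation arguments for one-inclusion graphs [12], and to the failure of property A for graphs of large girth [20]; see [18] for background.

## 6 Discussion and Future Work

In the worst case over problems learnable at rate $n^{-a}$ with $a\le1/2$, the best exponent that Wasserstein or stability bounds can certify is $a/(1+a)$. Changing the algorithm, choosing another metric, or passing to mixtures does not improve it.

The results have several restrictions. The problem in Theorem 1 depends on the target accuracy $\alpha$, and we prove its learning rate only for sample sizes up to $e^{1/\alpha}/2$. Its lower bound also leaves a logarithmic gap. Theorem 2 has none of these restrictions, but concerns uniform stability only. Both constructions use very large hypothesis spaces, and it would be useful to know how small they can be.

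Finally, Theorem 1 does not cover bounds that examine the loss on the sampled instances, such as the evaluated conditional mutual information, or bounds that use a metric on the instance space. It shows that any family of bounds that certifies minimax rates on all problems must be able to distinguish the loss from its relabelings. Whether the evaluated bounds achieve this for every problem is a natural next question.
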